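# Noise Thresholds for the Complexity of Explanations in the Structural-Model Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when noise makes Halpern and Pearl's partial explanations tractable. Our causal models have $d$ values and at most $k$ parents per variable, for fixed $d,k\ge2$. The output of every equation passes through an independent random map, drawn from a fixed law under which any value can become any other. Let $p$ be the probability that this map is not constant. We consider primitive events and the original definition of weak cause.

For explanations of bounded size, explanatory power has a deterministic additive approximation scheme if $kp\le1$, and a fully polynomial one if $kp<1$. If $kp>1$, and $k\ge3$ or $d$ is prime, then approximation within some constant is NP-hard, for every such noise law.

For leak noise, which replaces the output by a uniformly random value, we obtain more. For $kp>1$, the gap problem is complete for promise AM if $d=2$, and for its analog over $\Sigma_2^P$ if $d\ge3$. For $kp=1$ and $d\ge4$, there is no fully polynomial scheme unless P = NP. For $d\ge3$ and explanations of unbounded size, a second threshold at $p=1/(d(k-1)+1)$ separates randomized approximation with an NP oracle from $\Sigma_2^P$-hardness.

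## 1 INTRODUCTION

Halpern and Pearl [10, 11] rank the candidate explanations of an event by their *explanatory power*. This is the probability that the candidate is a cause of the event, given that both hold. Eiter and Lukasiewicz [6] placed the main computational problems about such explanations on the second to fourth levels of the Polynomial Hierarchy. In their conclusion, they suggested comparing explanation with inference in belief networks when the exogenous variables are independent, and they asked for islands of tractability. The islands they later found restrict the shape of the causal graph [7].

For belief networks there is an island of another kind. If conditional probabilities are bounded away from zero, then queries on a bounded number of variables can be approximated by sampling, on every graph (see also Dagum and Luby [4]). Sampling alone does not give explanatory power, because every sample requires a test of causality. But the known lower bounds for that test use models in which every equation works as designed. In a typical context of a noisy model, a constant fraction of the equations fail. So these bounds do not tell us whether explanation in noisy models is hard.

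**Example 1.1 (unreliable fire)** In the arsonists scenario of [10], the forest burns ($B=1$) iff one of two matches is dropped ($A_1=1$ or $A_2=1$). Suppose that with probability $1/2$ this equation is ignored and $B$ is set by a fair coin. Then $A_1=1$ explains $B=1$ with power $2/3$. Suppose instead that the output of the equation is negated with probability $1/4$. The belief network is the same, but the power is now $1$. The first kind of noise cuts a variable off from its parents, and the second never does.

We show that this distinction governs the complexity. Let $k$ bound the number of parents, and let $p$ be the probability that the noise does not cut a variable off. Our contributions, for primitive events and additive error, are as follows.

- For explanations of bounded size, we give a deterministic approximation scheme when $kp\le1$. It is fully polynomial when $kp<1$, and it needs no restriction on the graph besides the in-degree.

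- We prove that this range cannot be enlarged unless P = NP, provided that $k\ge3$ or the domain size is prime. The result holds for every noise law under which any value can become any other.

- For leak noise, we find the exact complexity when $kp>1$. With at least four values, we also show that $kp=1$ differs from both sides, unless P = NP.

- For leak noise and at least three values, we locate a second threshold for explanations of unbounded size. Below it, explanation reduces to sampling from the posterior of the belief network. Above it, explanation is $\Sigma_2^P$-hard.

The longer verifications are in Appendix A.

## 2 PRELIMINARIES

We fix constants $d,k\ge2$ and put $D=\{0,\dots,d-1\}$. The expression $[\gamma]$ is $1$ if the condition $\gamma$ holds, and $0$ otherwise.

### 2.1 CAUSAL MODELS

A (recursive) *causal model* $M=(U,V,F)$ has exogenous variables $U$ and endogenous variables $V$. Each $S\in V$ is computed from other variables by a function $F_S$, without cycles. A *context* $u$ assigns values to $U$, and so determines the *actual value* $S(u)$. We write $S_z(u)$ for the value of $S$ when the equations of a set $Z$ are replaced by the constants $z$.

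Every endogenous variable has domain $D$ and at most $k$ endogenous arguments, called its *parents*. A variable without parents is a *root*.

### 2.2 CAUSALITY

All our events are *primitive*, that is, of the form $Y=y$ with $Y\in V$. For $X\subseteq V$, the assignment $X=x$ is a *weak cause* of $Y=y$ under $u$ if the following hold [10].

**AC1.** $X(u)=x$ and $Y(u)=y$.

**AC2.** There are a set $W\subseteq V-X$ and values $\bar x$ of $X$ and $w$ of $W$ such that

(a) $Y_{\bar xw}(u)\ne y$, and

(b) $Y_{xwz}(u)=y$ for every $Z\subseteq V-(X\cup W)$, where $z=Z(u)$.

We call the variables in $W$ *frozen* and those in $Z$ *reset*. The valuation in (a) is the *contrast world*, and those in (b) are the *test worlds*. The *plain* test world has $Z=\emptyset$.

**Theorem 2.1 (see [5])** *Deciding weak cause is in $\Sigma_2^P$, and it is in NP if $d=2$.*

### 2.3 PARTIAL EXPLANATION AND EXPLANATORY POWER

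From now on, candidates $X=x$ satisfy $\emptyset\ne X\subseteq V-\{Y\}$. Following [6, 11], $X=x$ is an *explanation* of $Y=y$ relative to a set of contexts $\mathcal C$ if the following hold.

**EX1.** $Y=y$ holds throughout $\mathcal C$.

**EX2.** $X=x$ is a weak cause of $Y=y$ wherever it holds in $\mathcal C$.

**EX3.** No restriction of $X=x$ to a proper subset of $X$ satisfies EX2.

**EX4.** $X=x$ holds in some context of $\mathcal C$ and fails in another.

Now take a distribution on contexts, and let $\mathcal C$ consist of all contexts in which $Y=y$. Suppose that $X=x$ is an explanation relative to some subset of $\mathcal C$, and let $\mathcal C'$ be the largest such subset. The *explanatory power* of $X=x$ is $\Pr[\mathcal C'\mid X=x,Y=y]$. The candidate is an *$\alpha$-partial explanation* if its power is at least $\alpha$, and a *partial explanation* if its power is positive. By [6, Lemma 4.3], the power of a partial explanation equals

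$$\mathrm{pow}=\Pr[\,X=x\text{ is a weak cause of }Y=y\mid X=x,\ Y=y\,].$$

### 2.4 NOISE

A model is *Markovian* if each $F_S$ has a single exogenous argument $U_S$ of its own, and the $U_S$ are independent. Functions and rational probabilities are given by tables. Fixing $U_S$ turns $F_S$ into a *response function* of the parents. The parents on which this function depends are *live*. The *branching number* of the model is the maximum, over $S$, of the expected number of live parents of $S$.

A *noise law* is a rational probability distribution $\nu$ on the set of all maps $N\colon D\to D$. Put

$$p=\nu\{N: N\text{ is not constant}\},\qquad q=\min_{a,b\in D}\nu\{N:N(a)=b\}.$$

The law is *positive* if $q>0$. A *$\nu$-model* is a Markovian model in which every $U_S$ is a map with law $\nu$ and

$$S=U_S\bigl(f_S(\text{parents of }S)\bigr).$$

The *mechanism* $f_S$ is an arbitrary function, and is a constant for roots. A variable is *open* in a context if its noise map is not constant, and *closed* otherwise. The branching number of a $\nu$-model is at most $kp$. Given the values of all earlier variables, each variable takes each value with probability at least $q$. Hence

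$$\Pr[X=x,Y=y]\ge q^{|X|+1}.\tag{1}$$

*Leak noise* is the identity with probability $p\in(0,1)$, and each constant map with probability $q=(1-p)/d$. *Additive noise* adds a random element modulo $d$, and has $p=1$.

Given a witness for AC2, we call a variable outside $X$ *stuck* if it is frozen or closed. A stuck variable has the same value in the contrast world and in all test worlds. So does every root outside $X$.

**Lemma 2.2** *In a $\nu$-model with $\nu$ positive, $X=x$ is a partial explanation of $Y=y$ iff $\mathrm{pow}>0$, and then its explanatory power is $\mathrm{pow}$.*

**Lemma 2.3** *Let $u$ be a context of a Markovian model with $X(u)=x$. Let $K\subseteq V$ contain $Y$ and all live parents of its members. Then $X=x$ is a weak cause of $Y=y$ under $u$ iff its restriction to $X\cap K$ is one in the model formed by the response functions on $K$.*

### 2.5 COMPLEXITY CLASSES

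Approximation is always additive. A *PTAS* deterministically approximates a quantity within $\varepsilon$, in polynomial time for each fixed $\varepsilon>0$. An *FPTAS* is also polynomial in $1/\varepsilon$.

The class $\mathrm{prBP}\cdot\mathcal K$ contains the promise problems that have a randomized polynomial-time many-one reduction, with error at most $1/3$, to a language in $\mathcal K$. Thus $\mathrm{prBP}\cdot\mathrm{NP}$ is the promise Arthur–Merlin class prAM [2].

We use a standard normal form. For $\mathcal K=\mathrm{NP}$ or $\Sigma_2^P$, the error can be made exponentially small [17], and von Neumann's method simulates fair coins by coins of any fixed bias in $(0,1)$. Encoding the resulting computation gives, in polynomial time, a 3CNF $\psi(r,a)$ or a 3DNF $\psi(r,a,b)$, respectively. For independent biased coins $r$, the formula $\exists a\,\psi$ or $\exists a\forall b\,\psi$ then holds with probability $1-o(1)$ on yes-instances and $o(1)$ on no-instances.

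## 3 OVERVIEW OF RESULTS

### 3.1 PROBLEM STATEMENTS

For a fixed positive noise law $\nu$, the input is a $\nu$-model, a candidate $X=x$, and an event $Y=y$.

**Approximate Explanatory Power:** Given also $\varepsilon>0$, compute $\mathrm{pow}$ within $\varepsilon$.

**Gap $\alpha$-Partial Explanation:** Distinguish $\mathrm{pow}\ge\alpha$ from $\mathrm{pow}\le\alpha/2$, where $\alpha>0$ is a constant.

Candidates are *bounded* if $|X|\le s$ for a fixed $s\ge1$. All our lower bounds for bounded candidates hold with $s=1$.

### 3.2 MAIN RESULTS

Table 1: Bounded Candidates

| Noise | $kp<1$ | $kp=1$ | $kp>1$ (gap problem, small $\alpha$) |
|---|---|---|---|
| any positive law | FPTAS | PTAS | NP-hard if $k\ge3$ or $d$ is prime |
| leak, $d=2$ | FPTAS | PTAS | prAM-complete |
| leak, $d=3$ | FPTAS | PTAS | $\mathrm{prBP}\cdot\Sigma_2^P$-complete |
| leak, $d\ge4$ | FPTAS | PTAS; no FPTAS unless P = NP | $\mathrm{prBP}\cdot\Sigma_2^P$-complete |

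The algorithms follow live parents backwards from the query. For $kp\le1$, this search usually ends after a number of steps that does not depend on the model.

The main work is to show hardness for every $p>1/k$, even when the noise destroys all statistical information. We use the fact that the witness in AC2 is chosen after the context. It can select a route through the open variables and freeze the neighboring variables so as to compensate for the noise. Our constructions allow this, but prevent a witness from bypassing any constraint of the encoded formula.

### 3.3 UNBOUNDED EXPLANATIONS

Conditioning on a long explanation can make variables more likely to be open. The threshold therefore moves down to $p_0=1/(d(k-1)+1)$.

Table 2: Unbounded Candidates, Leak Noise, Small Constant Error

| Domain | $p\le p_0$ | $p>p_0$ |
|---|---|---|
| $d=2$ | NP-hard; randomized polynomial time with an NP oracle | the same |
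| $d\ge3$ | NP-hard; randomized polynomial time with an NP oracle | $\Sigma_2^P$-hard |

### 3.4 IMPLICATIONS FOR COMPUTATION

For $kp\le1$, a bounded explanation whose power is within $\varepsilon$ of the best can be found in polynomial time, by evaluating all bounded candidates. For leak noise with $kp>1$, sampling combined with a SAT solver suffices in binary models. With three values it does not, unless the Polynomial Hierarchy collapses.

The belief network does not determine the complexity. For $d=k=2$, leak noise with $p=1/3$ and negation with probability $1/3$ give exactly the same networks. The first has an FPTAS, while the second is NP-hard. Under uniform additive noise, all endogenous variables are independent and uniform, and the first row of Table 1 still gives NP-hardness.

## 4 DERIVATION OF RESULTS

### 4.1 APPROXIMATION SCHEMES

The first theorem does not need a common noise law. It covers, for example, noisy-OR networks in which the link probabilities into each variable sum to at most $\lambda<1$.

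**Theorem 4.1** *Fix $\lambda<1$. Given a Markovian model with branching number at most $\lambda$ and a bound $0<\rho\le\Pr[X=x,Y=y]$, one can deterministically compute $\mathrm{pow}$ within $\varepsilon$ in time polynomial in the input size, $2^{|X|}$, $1/\rho$, and $1/\varepsilon$.*

**Proof.** Assume $\varepsilon<1$, and put $m=|X|+1$. Let $K$ be the closure of $X\cup\{Y\}$ under live parents. Explore $K$ by revealing one response function at a time. Let $\xi_i\in[0,k]$ be the number of live parents found at step $i$, with $\xi_i=0$ after the search ends. By independence, the conditional mean of $\xi_i$ is at most $\lambda$.

If $|K|>\tau$, then $m+\xi_1+\dots+\xi_\tau>\tau$. For $\tau\ge2m/(1-\lambda)$, the Azuma–Hoeffding inequality gives

$$\Pr[\,|K|>\tau\,]\le\exp\bigl(-(1-\lambda)^2\tau/(2k^2)\bigr).$$

This is at most $\varepsilon\rho$ for some $\tau=O(m+\log(1/(\varepsilon\rho)))$.

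Each step has at most $d^{d^k}$ outcomes. We can therefore list the $2^{O(\tau)}$ explorations that end within $\tau$ steps, with their probabilities. Each determines the actual values of $X$ and $Y$. By Lemma 2.3, it also determines whether $X=x$ is a weak cause, which exhaustive search decides in time $2^{O(\tau)}$.

We thus compute exactly the probability of weak cause given $X=x$, $Y=y$, and $|K|\le\tau$. It differs from $\mathrm{pow}$ by at most $\Pr[|K|>\tau]/\rho\le\varepsilon$. □

**Theorem 4.2** *For every positive noise law and bounded candidates, Approximate Explanatory Power has an FPTAS if $kp<1$, and a PTAS if $kp=1$.*

**Proof.** The first claim follows from Theorem 4.1 and (1).

For the second, $|K|$ is stochastically dominated by the total size of a branching process with $s+1$ initial individuals. Each individual has $k$ children with probability $p$, and none otherwise. This process is critical and nondegenerate, so it is almost surely finite. Hence $\Pr[|K|>\tau]\le\varepsilon q^{s+1}$ for some $\tau$ that does not depend on the model. Run the same algorithm with this $\tau$. □

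### 4.2 HARDNESS FOR ARBITRARY NOISE

An *amplifier* of depth $t$ is a complete $k$-ary tree of variables with $t$ levels and $k^t$ inputs. Its top variable is its output. Suppose that its variables are open with probability $\pi$ and its inputs are marked with probability $z$, all independently. Then some marked input is joined to the output by open variables with probability $h^t(z)$, where $h^t$ is the $t$-th iterate of

$$h(z)=\pi\bigl(1-(1-z)^k\bigr).$$

**Lemma 4.3** *If $k\pi>1$ and $\theta_0>0$, there are $\theta\in(0,\theta_0]$ and $t\ge1$ with $h^t(\pi\theta^2)\ge\theta$.*

**Proof.** Since $h'(0)>1$, there are $\delta>0$ and $\theta\in(0,\theta_0]$ with $h(z)\ge(1+\delta)z$ on $[0,\theta]$. As $h$ is increasing, $h^t(z)\ge\min\{(1+\delta)^tz,\theta\}$. □

To reach the exact threshold, a difference between two worlds must be able to cross every open variable, from every parent, whatever the noise map. We call $\mu\colon D^k\to D$ a *router* if it has the following property. For every position $i$, all $a\ne b$, and every nonempty proper subset $\Delta\subset D$, the other arguments can be fixed so that argument $a$ at position $i$ gives a value in $\Delta$, while $b$ gives a value outside $\Delta$.

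**Lemma 4.4** *A router exists if $d$ is prime or $k\ge3$.*

**Proof.** Fix $i,a,b$. For each choice of the other arguments, draw an arc from the value at $a$ to the value at $b$. It suffices that this graph on $D$ be strongly connected.

For prime $d$, take the sum modulo $d$. Its arcs $c\to c+b-a$ form one cycle through $D$.

For $k\ge3$, let $\mathrm{sw}(x,y,z)$ be $z$ if $x=y$, be $y$ if $x=z$, and be $x$ otherwise. With $c$ ranging over $D-\{a,b\}$, we obtain the following arcs.

| Arguments | Arc | Arguments | Arc |
|---|---|---|---|
| $(\cdot,a,a)$ | $a\to b$ | $(a,\cdot,a)$ | $a\to b$ |
| $(\cdot,a,b)$ | $b\to a$ | $(a,\cdot,b)$ | $b\to a$ |
| $(\cdot,a,c)$ | $c\to b$ | $(a,\cdot,c)$ | $c\to a$ |
| $(\cdot,b,c)$ | $a\to c$ | $(b,\cdot,c)$ | $b\to c$ |

Both graphs are strongly connected, and sw is symmetric in its last two arguments. So $\mathrm{sw}(z_1+\dots+z_{k-2},z_{k-1},z_k)$, with the sum taken modulo $d$, is a router. □

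**Theorem 4.5** *Let $\nu$ be positive with $kp>1$, and let $k\ge3$ or $d$ be prime. For some $\alpha>0$, it is NP-hard to distinguish $\mathrm{pow}\ge\alpha$ from $\mathrm{pow}=0$, even when $|X|=1$.*

**Proof.** Let $\psi(a)$ be a 3CNF with $2^j$ clauses, arranged as a balanced conjunction. Take a root $G$ with mechanism $1$. The candidate is $G=1$. For each $a_i$ take a root $A_i$. A literal *holds* in a world if it is true under the assignment $a_i=[A_i=1]$. All roots other than $G$ have mechanism $0$.

Fix a nonconstant map $N_0$ with $\nu(N_0)>0$, and values $c,c'$ with $N_0(c)\ne N_0(c')$. We build gadgets, each with an external input $I$ and an output. Apart from $I$ and the $A_i$, all their variables are fresh.

*Clauses.* For each literal $\ell$ of the clause and each $e\in D$, take a *test variable* $T_{\ell,e}$. Its parents are $I$ and the root of $\ell$. Its mechanism is $c'$ if $\ell$ holds and $I\ne e$, and is $c$ otherwise. These variables are the inputs of a constant-depth tree of routers, whose unused inputs are fresh roots. The gadget is *good* if all its test variables and routers have noise map $N_0$. This has a constant probability $\theta_0>0$.

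*Conjunctions.* Take $\theta$ and $t$ from Lemma 4.3 with $\pi=p$. A *chain* for $\psi_1\wedge\psi_2$ consists of a gadget for $\psi_1$ with input $I$, whose output is the input of a gadget for $\psi_2$. Feed the outputs of $k^t$ chains into an amplifier of routers of depth $t$. The resulting gadget is *good* if some chain of two good gadgets is joined to its output by open variables.

By induction, every gadget is good with probability at least $\theta$. The gadget for $\psi$ has size $O((2k^t)^j)$, which is polynomial. Give it the input $G$, and call its output $O$. Finally, let $Y$ have as parents $O$ and a fresh root $Q$, with mechanism $c$ if $O=Q$ and $c'$ otherwise. Put $y=N_0(c)$.

*A weak cause gives a satisfying assignment.* Suppose that $G=1$ is a weak cause of $Y=y$ under some context. Compare the contrast world with the plain test world. They differ at $Y$, and every variable other than $G$ at which they differ has a parent at which they differ. So they differ along a whole path from $G$ to $Y$.

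This path passes through a test variable of every clause. The $A_i$ agree in the two worlds, so a test variable can differ only if its literal holds. Thus $\psi$ is satisfiable. Consequently, $\mathrm{pow}=0$ for unsatisfiable $\psi$.

*A satisfying assignment gives a weak cause.* Fix a satisfying assignment. Let $u$ be a context in which $G=1$, the gadget for $\psi$ is good, $U_Y=N_0$, and $Q=O$. Then $Y(u)=y$. Given $G=1$, such contexts have probability at least $\alpha=\theta\,\nu(N_0)\,q$.

Follow good gadgets and open routers to obtain a path from $G$ to $Y$. In a clause gadget with input $I$, pass through $T_{\ell,e}$, where $\ell$ is a satisfied literal and $e=I(u)$. Freeze all variables off the path, the $A_i$ at the satisfying assignment and $Q$ at its actual value. Take $G=0$ in the contrast world. We choose the other frozen values so that

$(*)$ every variable on the path has its actual value in the plain test world, and a different value in the contrast world.

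We proceed along the path, starting at $G$, where $(*)$ holds.

- A chosen test variable has value $N_0(c)$ in the actual world and in the plain test world. It has value $N_0(c')$ in the contrast world. The same holds for $Y$.

- A router $S$ on the path has a nonconstant noise map $N$. Hence $\Delta=N^{-1}(S(u))$ is a nonempty proper subset of $D$. The predecessor of $S$ has different values in the two worlds. The other parents of $S$ are off the path and have no other child. We freeze them at the values given by the router property for $\Delta$.

This proves $(*)$, and with it AC2(a). By $(*)$, resets change nothing, so AC2(b) holds too. Therefore $\mathrm{pow}\ge\alpha$. □

For any $p>0$, the same construction with $t=1$ gives $\mathrm{pow}>0$ iff $\psi$ is satisfiable. So when $p>0$ and a router exists, the error in Theorem 4.2 cannot be made relative unless P = NP.

### 4.3 EXACT COMPLEXITY FOR LEAK NOISE

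With three values, the universal quantifier in AC2(b) also survives the noise.

**Lemma 4.6** *Let $d\ge3$, and let $\pi\in(1/k,1)$ be rational. There is a constant $\theta>0$ such that every 3DNF $\psi(r,a,b)$ can be turned in polynomial time into a network of mechanisms with the following properties. It contains a root $G$, a variable $Y$, a root $R_i$ for each $r_i$, and certain other roots called* switches.

*(i) If $r$ is empty and all noise maps are the identity, then $G=Y=1$ and all switches are $0$.*

*(ii) Let $u$ be a random context with $G(u)=1$, in which every noise map is constant or the identity. Suppose that the values of the switches, the values of the $R_i$, and the open or closed states of the non-roots are mutually independent. Suppose also that each switch is $1$ with probability at most $1/2$, and each non-root is open with probability $\pi$. Let $\eta$ be the probability that $\exists a\forall b\,\psi$ holds for $r_i=[R_i(u)=1]$. Then*

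$$\pi\theta\eta-o(1)\le\Pr[\,G=1\text{ is a weak cause of }Y=1\,]\le\eta+o(1),$$

*where $o(1)$ tends to zero with the size of $\psi$.*

The construction and its verification are in Appendix A.2.

**Theorem 4.7** *For leak noise with $kp>1$, bounded candidates, and all sufficiently small $\alpha>0$, Gap $\alpha$-Partial Explanation is complete for prAM if $d=2$, and for $\mathrm{prBP}\cdot\Sigma_2^P$ if $d\ge3$, under polynomial-time many-one reductions.*

**Proof.** For membership, draw a large constant number of contexts conditioned on $X=x$ and $Y=y$. By (1), rejection sampling does this in polynomial time with negligible error. Ask whether $X=x$ is a weak cause in at least a $3\alpha/4$ fraction of them. By Theorem 2.1, this question is in NP or $\Sigma_2^P$, respectively.

For hardness, use the normal form of Section 2.5 with coins of bias $q$. Roots $R_i$ with mechanism $0$ supply these coins. Since $\Pr[Y=y\mid G=1]\ge q$, we have

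$$\Pr[\text{weak cause}\mid G=1]\le\mathrm{pow}\le q^{-1}\Pr[\text{weak cause}\mid G=1].\tag{2}$$

For $d\ge3$, Lemma 4.6 with $\pi=p$ now makes $\mathrm{pow}$ at least a positive constant on large yes-instances, and $o(1)$ on no-instances.

For $d=2$, use the construction of Theorem 4.5, with $N_0$ the identity. For a literal $\ell$ on a coin, replace its test variables by two variables with mechanisms

$$T=I\wedge\ell,\qquad T'=T\vee\neg\ell.$$

The variable $T'$ feeds the router tree, and goodness requires both to be open.

If $\ell$ holds in the actual world and the coins are frozen at their actual values, then open $T$ and $T'$ simply copy $I$. They can therefore be used on a path satisfying $(*)$. Goodness is independent of the coins, so on yes-instances $\mathrm{pow}\ge\theta pq-o(1)$.

Conversely, take any witness for AC2. Reset every unfrozen variable other than $G$ whose actual value equals its contrast value. This test world and the contrast world again differ along a path from $G$ to $Y$. The variables on the path are neither frozen nor reset. As $d=2$, they have their actual values in this test world.

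If the path uses $T$ and $T'$, then both are open and $\ell$ holds in the test world. Hence $T=T'$ there, and so $T(u)=T'(u)$. This forces $\ell$ to hold in the actual world, since otherwise $T(u)=0$ and $T'(u)=1$. Thus $\psi$ is satisfiable for the actual coins. By (2), $\mathrm{pow}=o(1)$ on no-instances. □

### 4.4 THE CRITICAL CASE

**Theorem 4.8** *For leak noise with $kp=1$ and $d\ge4$, Approximate Explanatory Power has no FPTAS unless P = NP, even when $|X|=1$.*

At the threshold, Lemma 4.3 is no longer available, and a conjunction placed at a fixed variable would square the probability of success. We instead allow the routes for the two conjuncts to separate anywhere in a tree of polynomial depth. Each level of the formula then costs only a constant factor. The resulting network is exponentially large, but it can be folded to polynomial size. The proof is in Appendix A.2.

### 4.5 UNBOUNDED EXPLANATIONS

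**Theorem 4.9** *Consider leak noise and candidates of arbitrary size, and let $p_0=1/(d(k-1)+1)$.*

*(a) If $p\le p_0$ or $d=2$, then for each fixed $\varepsilon>0$, $\mathrm{pow}$ can be approximated within $\varepsilon$ in randomized polynomial time with an NP oracle. For $p\le p_0$, the oracle is needed only to sample the endogenous variables given $X=x$ and $Y=y$.*

*(b) If $p>p_0$ and $d\ge3$, then approximation within some constant is $\Sigma_2^P$-hard.*

*(c) For every $p$, approximation within some constant is NP-hard.*

**Proof.** Condition on the values of all endogenous variables. The noise maps are then still independent. A variable that disagrees with its mechanism is closed, and one that agrees is open with probability

$$p^*=\frac{p}{p+q}.$$

Substituting $q=(1-p)/d$ shows that $kp^*\le1$ iff $p\le p_0$.

(a) Solutions of a polynomial-time predicate can be sampled almost uniformly in randomized polynomial time with an NP oracle [12]. As $\nu$ is rational, this lets us sample contexts given $X=x$ and $Y=y$. For $d=2$, the oracle also decides weak cause in each sample.

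For $p\le p_0$, we need only sample the endogenous values, since the noise maps can then be drawn independently. The closure of $\{Y\}$ under live parents is dominated by a nondegenerate branching process of mean $kp^*\le1$. So its size is at most a constant $\tau(\varepsilon)$, except with probability $\varepsilon/3$. When it is this small, decide weak cause by Lemma 2.3, and otherwise answer no. Average over $O(\varepsilon^{-2})$ samples.

(b) Apply Lemma 4.6 with $\pi=p^*$ to a formula $\exists a\forall b\,\psi(a,b)$. Let the network have $n'$ variables, and let $v^\circ$ be their values without noise. Give every variable $J$ new children, called *sensors*, whose mechanism copies it. The candidate $X=x$ states that $G=1$ and that all sensors agree with $v^\circ$.

The valuation $v^\circ$ has $G=Y=1$ and prior probability at least $q^{n'}$. Under any other valuation, the likelihood of the sensor values is at most $(q/(p+q))^J$ times that under $v^\circ$. For a suitable $J=O(n')$, the posterior probability of $v^\circ$ is therefore $1-o(1)$.

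Given $v^\circ$ and the sensor values, all switches are $0$, and the original variables are independently open with probability $p^*$. By Lemma 2.3, $X=x$ is a weak cause iff $G=1$ is. Hence $\mathrm{pow}\ge p^*\theta-o(1)$ if the formula is true, and $\mathrm{pow}=o(1)$ otherwise.

Part (c) is proved in Appendix A.2. □

### 4.6 LATER DEFINITIONS OF CAUSALITY

The *updated* definition [10, journal version] also requires AC2(b) with $w$ restricted to each subset of $W$. The *modified* definition [9] requires $w=W(u)$, which makes AC2(b) automatic. We omit the minimality condition from both. A modified cause is then an updated cause, and an updated cause is a weak cause. For general Markovian models, branching number $1$ is the threshold for all three notions.

**Theorem 4.10** *Define $\mathrm{pow}$ using any of the three notions. Theorem 4.1 remains true. For every $\lambda>1$, there is $\alpha>0$ such that distinguishing $\mathrm{pow}\ge\alpha$ from $\mathrm{pow}=0$ is NP-hard for Markovian models with $d=2$, $k=3$, and branching number at most $\lambda$. This holds even if $|X|=1$ and $\Pr[X=x,Y=y]=1/2$.*

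The proof is in Appendix A.2.

## 5 RELATED WORK AND CONCLUSION

The closest work is that of Eiter and Lukasiewicz on worst-case complexity [5, 6] and on tractable graph classes [7]. Aleksandrowicz et al. [1] determined the worst-case complexity of the updated definition. The cells in the proof of Lemma 4.6 adapt the three-valued gadget of [5], in which resets range over truth assignments. Reyd et al. [16] give approximate searches for causes and test them on noisy models. Urbaniak et al. [19] obtain a quantity suited to sampling by replacing the search for a witness with an expectation. We keep the original quantity. We know of no earlier approximation scheme for it on unrestricted graphs of bounded in-degree, nor of a lower bound with independent noise at every variable.

Several of our tools come from elsewhere. Amplification by redundant networks goes back to Moore and Shannon [14], and its use at logarithmic depth to Valiant [20]. Exploring dependencies backwards is familiar from information percolation [13]. The function sw is the switching operation of universal algebra, and the folding in Theorem 4.8 is that of a de Bruijn graph. Theorem 4.9(c) reflects the known hardness of approximate conditional inference [3].

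Evans and Schulman [8] bound the flow of information through noisy circuits, and Polyanskiy and Wu [15] express such bounds by site percolation. Their parameters are contraction coefficients of the noise channel. These differ from our $p$: uniform additive noise has contraction coefficient $0$ and $p=1$. In form, our results resemble the computational threshold of Weitz [21] and Sly [18] for the hard-core model.

For bounded explanations, we have identified an island of tractability of the kind sought in [6], together with its exact boundary. The island requires strong noise, and the lower bounds show that this is unavoidable. Some cases remain open:

- Theorem 4.5 does not cover $k=2$ with composite $d$, although Theorem 4.7 covers it for leak noise.
- We do not know whether critical leak noise admits an FPTAS for $d\in\{2,3\}$.
- We have not located the threshold for the later definitions of causality under leak noise.
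- Our reductions use variables with many children, and bounding their number may move the threshold.

## A APPENDIX: REMAINING PROOFS

### A.1 PROOFS FOR SECTION 2

**Proof of Lemma 2.2.** Let $\mathcal C'$ consist of the contexts in $\mathcal C$ in which $X=x$ either fails or is a weak cause. By EX2, every subset of $\mathcal C$ relative to which $X=x$ is an explanation lies in $\mathcal C'$. So if $\mathrm{pow}=0$, then $X=x$ is not a partial explanation.

Suppose that $\mathrm{pow}>0$. Then $\mathcal C'$ satisfies EX1, EX2, and the first half of EX4. For $X'\subsetneq X$, choose constant noise maps so that $Y=y$ holds, $X'$ agrees with $x$, and $X\ne x$. This context belongs to $\mathcal C'$, whatever its probability. Since $Y$ is closed, no assignment to $X'$ is a weak cause there. This gives EX3 and the second half of EX4. □

**Proof of Lemma 2.3.** Under any intervention, the values on $K$ depend only on the response functions on $K$ and on the part of the intervention inside $K$. So a witness for AC2 restricts to a witness on $K$. Conversely, a witness on $K$ becomes one in $M$ by extending $\bar x$ arbitrarily. □

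### A.2 PROOFS FOR SECTION 4

**Proof of Lemma 4.6.** Let $\psi$ have size $n$. The root $G$ has mechanism $1$. The roots $R_i$, the roots $A_i$ for the variables $a_i$, and all switches have mechanism $0$. A switch is *on* if its value is $1$, and *off* otherwise.

*Cells.* Put $\kappa=\lceil3\log_2n\rceil$ and $g=\lceil n\pi^{-\kappa}\rceil$. For each $b_i$, take $g$ *groups* of $\kappa$ variables, called *cells*. A cell has as parents $G$ and a switch of its own. Its mechanism is $0$ if the switch is off. If the switch is on, it is $1$ when $G=1$, and $2$ otherwise.

A group is *intact* if all its cells are open. It is *void* if it is intact and all its switches are on in the actual world. Then

$$\Pr[\text{some }b_i\text{ has no intact group}]\le ne^{-n},\qquad\Pr[\text{some group is void}]\le ng(\pi/2)^\kappa\le2/n.\tag{3}$$

In $\psi$, replace the literals on $b_i$ as follows, using the groups and cells of $b_i$:

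$$b_i\ \mapsto\bigvee_{\text{groups }\Gamma}\ \bigwedge_{B\in\Gamma}\langle B=1\rangle,\qquad\neg b_i\ \mapsto\bigvee_{\text{cells }B}\langle B=0\rangle.$$

Write the result as a formula $\Psi$ of depth $O(\log n)$ with binary $\wedge$ and $\vee$.

*Gadgets for leaves.* A leaf of $\Psi$ is represented by one variable.

- For a literal on $r_i$, the parents are $G$ and $R_i$. The mechanism is $2$ if $G\ne1$, and is the truth value of the literal otherwise.

- For a literal on $a_i$, the parents are $G$ and $A_i$. The mechanism is $2$ if $G\ne1$ and the literal holds, and is $1$ otherwise.

- For $\langle B=\beta\rangle$, the parents are $B$ and a fresh switch. The mechanism is $1$ if the switch is off. If it is on, the mechanism is $2$ when $B=2$, and $[B=\beta]$ otherwise.

A leaf gadget is *good* if it is open and its own switch, if any, is actually off. This has probability at least $\theta_0=\pi/2$. Take $\theta$ and $t$ from Lemma 4.3.

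*Gadgets for connectives.* For $\circ\in\{\wedge,\vee\}$, let $\hat\circ$ return $2$ if all its arguments $z_i$ are $2$, and otherwise apply $\circ$ to the bits $[z_i=1]$. Then

$$\hat\circ=2\text{ iff all }z_i=2,\qquad\hat\circ=1\text{ iff }\circ\text{ is true on the bits }[z_i=1].\tag{4}$$

For $\chi_1\circ\chi_2$, take $k^t$ *gates* with mechanism $\hat\circ$, each reading fresh gadgets for $\chi_1$ and $\chi_2$. Feed them into an amplifier of depth $t$ with mechanisms $\hat\vee$. We call gates and amplifier variables *inner*. The gadget is *good* if some open gate with two good subgadgets is joined to the output by open variables.

Every gadget is good with probability at least $\theta$. The gadget for $\Psi$ has polynomial size. Call its output $O$, and give $Y$ the mechanism

$$[\,(G=1\text{ and }O=1)\text{ or }(G\ne1\text{ and }O\ne2)\,].$$

If there are no coins and no noise, every leaf has value $1$. This proves (i).

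*Lower bound in (ii).* Suppose that $Y$ is open, the gadget for $\Psi$ is good, every $b_i$ has an intact group, and $\forall b\,\psi(r,a,b)$ holds for some $a$. By independence and (3), this has probability at least $\pi\theta\eta-o(1)$.

Form a *skeleton* by following a witnessing open path in each amplifier that is reached, and entering both subgadgets of its gate. Freeze the $A_i$ at $a$ and all switches at $1$. Freeze at $2$ the closed cells, the leaf and inner variables outside the skeleton, and the skeleton leaves for literals on $a$ that are false.

In the contrast world with $G=0$, all cells and all skeleton variables have value $2$. So $Y=0$ there.

Now take any test world. Every open cell has value $0$ or $1$ in it. Let $b_i$ be true iff none of its cells has value $0$. If $b_i$ is true, an intact group satisfies the replacement of $b_i$. If $b_i$ is false, the replacement of $\neg b_i$ holds. Since $\psi(r,a,b)$ is true, $\Psi$ is true under $r$, $a$, and these cell values.

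We claim that each skeleton variable whose subformula is true has value $1$, both in the actual world and in this test world. For literal leaves, this follows from $G=1$. A leaf $\langle B=\beta\rangle$ has actual value $1$, since its switch is actually off. Its test value is $1$ either by a reset or because $B=\beta$. For inner variables, the claim follows by induction from (4), whether or not they are reset.

So $O=Y=1$ in the actual world and in every test world. This proves AC1 and AC2.

*Upper bound in (ii).* Suppose that $G=1$ is a weak cause and that no group is void. By (3), it suffices to prove $\exists a\forall b\,\psi(r,a,b)$.

The variable $Y$ is not stuck, and $G\ne1$ in the contrast world. Hence $O=2$ in the contrast world, and $O=1$ in every test world that does not reset $Y$.

Call $O$ *visible*, and call all parents of a visible inner variable visible if that variable is not stuck. By (4), every visible variable has value $2$ in the contrast world.

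Read $a$ from the $A_i$ in the contrast world, and fix any $b$. Reset the unfrozen leaves for literals on $r$, and the unfrozen cells of each false $b_i$. A visible variable with value $1$ in this test world is not stuck. If it is a leaf, we learn the following.

- A literal on $r$ is true, because the leaf is open and its actual value is $1$.

- A literal on $a$ is true, because the contrast value of the leaf is $2$.

- For $\langle B=\beta\rangle$, the switch of the leaf is on in both worlds, $B=2$ in the contrast world, and $B=\beta$ in the test world. So $B$ is not stuck, and its switch is on in both worlds. Let $B$ belong to $b_i$. If $b_i$ is true, then $B$ is not reset, so $\beta=1$. If $b_i$ is false, then $\beta=B(u)$. In that case, $\beta=1$ implies that $B$ is open and its switch is actually on.

Mark each leaf of $\Psi$ that has a visible copy with value $1$. No inner variable is reset, so (4) and $O=1$ imply that $\Psi$ is true when exactly the marked leaves are true.

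If $b_i$ is true, the replacement of $\neg b_i$ has no marked leaf. If $b_i$ is false, the replacement of $b_i$ is false under the marking, because no group is void. So a literal of $\psi$ is made true by the marking only if it is true under $(r,a,b)$. By monotonicity in the literals, $\psi(r,a,b)$ holds. □

**Proof of Theorem 4.8.** Read the values $0,1,2,3$ as the sets $\emptyset,\{\mathsf L,\mathsf R\},\{\mathsf L\},\{\mathsf R\}$, and all other values as $\emptyset$. Take a 3CNF $\psi$ with $n=2^j$ clauses, and roots $G$ and $A_i$ as in Theorem 4.5.

Use $\pi=p=1/k$ in $h$, and put $\sigma_m=h^m(1)$. Then $\sigma_m\to0$, and $1/h(z)-1/z\to(k-1)/2$ as $z\to0$. This gives Kolmogorov's estimate $\sigma_m\sim2/((k-1)m)$. Consequently, there is a constant $m_0$ such that $\sigma_{m_0}\le p^6$ and

$$p^2(2\sigma_{4m}-\sigma_{3m})\ge\sigma_{7k^2m}\qquad\text{for all }m\ge m_0.\tag{5}$$

Put $m_i=(7k^2)^im_0$. Then $m_j$ is polynomial in $n$.

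*The unfolded network.* A literal $\ell$ is represented by a variable with mechanism $0$ if $G\ne1$ and $\ell$ holds, and $1$ otherwise. A clause gadget combines three such variables by two binary gates with mechanism $[\text{some parent is }1]$. It has level $0$, and is *good* if all five variables are open.

A gadget of level $i+1$ for $\psi_1\wedge\psi_2$ has an amplifier of depth $3m_i$ whose mechanisms are set union. Each input of the amplifier is a *pairing variable*, which reads fresh gadgets for $\psi_1$ and $\psi_2$. Its mechanism returns a set that contains $\mathsf L$ iff the first parent is $1$, and $\mathsf R$ iff the second is $1$.

Let $Z$ be the top of the amplifier. The output of the gadget reads $G$ and $Z$. Its mechanism is $[Z=\{\mathsf L,\mathsf R\}]$ if $G=1$, and $[Z\ne\emptyset]$ otherwise. The gadget is *good* if its output is open and open paths lead to $Z$ from

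- an open pairing variable whose first gadget is good, and
- an open pairing variable whose second gadget is good.

These two pairing variables may differ. Let $Y$ be the output for $\psi$. The candidate is $G=1$, and the event is $Y=1$.

Let $\theta_i$ be the probability of goodness at level $i$. Each of the two kinds of path exists with probability $h^{3m_i}(p\theta_i)$. The probability that at least one exists is at most $\sigma_{3m_i}$. By inclusion–exclusion,

$$\theta_{i+1}\ge p\bigl(2h^{3m_i}(p\theta_i)-\sigma_{3m_i}\bigr).$$

Since $\theta_0=p^5$, induction with (5) gives $p\theta_i\ge\sigma_{m_i}$. In particular, $\theta_j\ge\sigma_{m_j}\ge n^{-O(1)}$.

*Folding.* The non-roots form a tree of depth $\Lambda=n^{O(1)}$. The *address* of a variable is the word over $\{1,\dots,k\}$ that records which non-root parent is taken at each step from $Y$. Its *type* consists of its subformula occurrence and its role in the gadget. Here all variables on one amplifier level have the same role, and so do all pairing variables. There are polynomially many types, and the type determines the length of the address.

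Identify variables that have the same type and the same last $e$ address letters, using the whole address if it is shorter. Identified variables have the same mechanism, and their corresponding parents are identified. We obtain a network of size $n^{O(1)}k^e$, which can be built directly from $Y$. Goodness is defined in it by the same recursion.

Call a variable of the tree *reached* if the variables at all proper prefixes of its address are open. Goodness depends only on the states of reached variables. Explore both networks from $Y$ with the same coins. The explorations agree unless two distinct reached variables of the tree are identified.

Consider identified addresses of length $l$ whose longest common prefix has length $i<l-e$. There are at most $k^l\,k^{l-i-e}$ such pairs. Both members are reached with probability $p^{2l-i-1}$. The product of these two numbers is $k^{1-e}$. So the explorations disagree with probability at most $\Lambda^2k^{1-e}$.

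For a suitable $e=O(\log n)$, this is at most $\sigma_{m_j}/2$. The folded network then has polynomial size and is good with probability at least $\sigma_{m_j}/2$, independently of $G$.

*Correctness in the folded network.* Suppose that $\psi$ is satisfiable, $G(u)=1$, and the network is good. Keep the paths that witness goodness, recursively, and continue them to a satisfied literal in each clause gadget. Freeze the $A_i$ at the satisfying assignment, and all other non-roots at $0$.

In the contrast world with $G=0$, all kept variables are $0$. In the actual world and every test world, induction shows that kept literals, clause gates, and outputs are $1$, and that each variable on a kept path contains the letter of that path. Resets preserve this, since it holds in the actual world. Hence $\mathrm{pow}\ge\sigma_{m_j}/2$.

Conversely, suppose that $G=1$ is a weak cause in some context. Say that a variable *drops* if it is $1$ in the plain test world and not $1$ in the contrast world. Then $Y$ drops.

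If the output of a conjunction drops, it is not stuck. So its $Z$ contains both letters in the test world and neither in the contrast world. A union variable that loses a letter has a parent that loses it. Tracing both letters back, we find dropping outputs for both conjuncts. A dropping clause output leads in the same way to a literal that holds. Therefore $\psi$ is satisfiable.

Thus $\mathrm{pow}=0$ for unsatisfiable $\psi$, and $\mathrm{pow}\ge n^{-O(1)}$ for satisfiable $\psi$. An FPTAS would distinguish these cases. □

**Proof of Theorem 4.9 (continued).** For (c), let $H$ be a graph on $\{1,\dots,n\}$, and let $1\le m\le n$. Take roots $G,Z_0,\dots,Z_n$, and give $Y$ the mechanism $[G=1\text{ and }Z_0=1]$. Form a list of conditions:

- "$Z_i=1$" twice, for each $i\ge1$;
- "$Z_0=1$" $2m-1$ times;
- "not both $Z_i=1$ and $Z_j=1$" three times, for each edge $ij$ of $H$ and for each pair with $i=0<j$.

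A valuation that satisfies the largest number of conditions violates none of the third kind. So all such valuations have $Z_0=1$ if $H$ has no independent set of size $m$, and none has $Z_0=1$ otherwise.

For each list entry, add $J$ sensors whose mechanism is its truth value. Let $X=x$ set $G$ and all sensors to $1$. As in (b), a suitable $J=O(n)$ gives the maximizing valuations posterior probability $1-o(1)$.

Given $X=x$ and $Y=1$, the candidate is a weak cause iff $Y$ is open. This has probability $p^*$ when $Z_0=1$, and $0$ otherwise. So $\mathrm{pow}=o(1)$ if $H$ has an independent set of size $m$, and $\mathrm{pow}=p^*-o(1)$ if not. □

**Proof of Theorem 4.10.** The proofs of Lemma 2.3 and Theorem 4.1 apply unchanged to all three notions.

For hardness, choose a rational $\pi$ with $1/3<\pi<\min\{1,\lambda/3\}$, and take a balanced 3CNF $\psi(a)$. Let $G$ be a fair coin, and let each $A_i$ copy $G$ without noise. Every other variable is open, and follows its mechanism, with probability $\pi$. Otherwise it is $0$. The branching number is at most $\lambda$.

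A literal $\ell$ has mechanism $G\wedge\ell$. A clause gadget is the disjunction of three such variables, and is good if all four are open. A conjunction gate reads $G$ and the outputs $z_1,z_2$ of two fresh gadgets. It computes $z_1\wedge z_2$ if $G=1$, and $z_1\vee z_2$ if $G=0$. Combine $3^t$ such gates by an amplifier of disjunctions, with goodness defined as in Lemma 4.6. By Lemma 4.3, the gadget for $\psi$ has polynomial size and is good with probability at least a constant $\theta$.

Let $Y$ be its output. The candidate is $G=0$, and the event is $Y=0$. When $G=0$, all actual values are $0$, so $\Pr[G=0,Y=0]=1/2$.

If $a$ satisfies $\psi$, freeze the $A_i$ with false $a_i$ at their actual value $0$, and set $G=1$. Every good gadget then outputs $1$. So $\mathrm{pow}\ge\theta$ even for modified causes.

Conversely, if $G=0$ is a weak cause, then $Y$ is $0$ in the plain test world and $1$ in the contrast world. This property passes from a disjunction to some parent, and from a conjunction gate to both $z_1$ and $z_2$. It therefore reaches a literal of every clause, and these literals all hold in the contrast world. So $\psi$ is satisfiable. □
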